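# Near-optimal rank detection for low rank quantum states with single-copy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral thresholding recovers the rank of a quantum state when its non-zero eigenvalues lie above the noise level of tomography. We determine how far below this level the rank can still be found when copies are measured one at a time.

Fix $r\ge1$ and let $b=\lceil\log_2(r+1)\rceil$. We consider the problem of deciding whether a $d$-dimensional state has rank at most $r$, or has weight at least $\varepsilon$ outside its $r$ largest eigenvalues. We give an adaptive single-copy test whose number of copies is of order
$$\min\Big\{\big(d^{\,b}/\varepsilon^{2r}\big)^{1/(b+1)},\ d^{\,1-1/(2r)}/\varepsilon\Big\}.$$
For $\varepsilon$ below a constant depending on $r$, we prove a matching lower bound for all adaptive single-copy strategies. The bounds agree up to powers of $\log d$, except when the rate lies between $d^{1-o(1)}$ and $d$, where they agree up to $d^{o(1)}$.

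For small fixed $\varepsilon$ the dimension exponent is therefore $b/(b+1)$. We show that for non-adaptive strategies it is $r/(r+1)$, so adaptivity saves a power of the dimension exactly when $r\ge3$. The tests use general measurements on each copy.

## 1 Introduction

The states prepared in ion trap experiments [2] are often well described by density matrices of low rank. Choosing this rank from the data is a basic step in their statistical analysis [3, 4].

Butucea, Guţă and Kypraios [1] do this by diagonalising the least squares estimator and discarding the eigenvalues below a noise level $\nu$. Their physical estimator selects the true rank with high probability if the smallest non-zero eigenvalue exceeds $8\nu$. With $N$ copies of a $d$-dimensional state, $\nu$ is of order $\sqrt{d/N}$ even for the uniform measurement [5]. The guarantee is thus empty for $N\ll d$, and the simulations in [1] show that the selected rank converges slowly.

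This raises the question of how small an eigenvalue can be detected by *any* procedure which measures the copies separately. We answer it for every fixed rank.

Let $b(n)=\lceil\log_2(n+1)\rceil$ be the number of binary digits of $n$, and put $b=b(r)$. Define
$$
n_{\rm ad}=\min\Big\{\Big(\frac{d^{\,b}}{\varepsilon^{2r}}\Big)^{\frac1{b+1}},\ \frac{d^{\,1-\frac1{2r}}}{\varepsilon}\Big\},
\qquad
n_{\rm na}=\Big(\frac d{\varepsilon^2}\Big)^{\frac r{r+1}} .
\tag{1.1}
$$
The first term in the minimum is the smaller one when $\varepsilon\ge d^{-1/(2r)}$, which is the range where $n_{\rm ad}\le d$.

Theorem 1 shows that $O(n_{\rm ad})$ adaptively measured copies detect weight $\varepsilon$ beyond rank $r$. It also shows that $O(n_{\rm na})$ copies suffice without adaptivity when $\varepsilon\ge d^{-1/(2r)}$. Theorem 2 shows that, for $\varepsilon\le\varepsilon_0(r)$, neither bound can be improved by a power of $d$. For small fixed $\varepsilon$ the optimal exponents of $d$ are as follows.

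| rank $r$ | 1 | 2 | 3 | 4 | 7 | 15 |
|---|---|---|---|---|---|---|
| non-adaptive | 1/2 | 2/3 | 3/4 | 4/5 | 7/8 | 15/16 |
| adaptive | 1/2 | 2/3 | 2/3 | 3/4 | 3/4 | 4/5 |

For $N\ge d$, the smallest detectable $(r+1)$-th eigenvalue is $(d/N)\,d^{-1/(2r)}$, up to logarithmic factors. This should be compared with the spectral threshold $\sqrt{d/N}$.

The binary logarithm has a simple origin. The first moment which certifies rank at most $r$ is ${\rm Tr}\rho^{r+1}$. In a random basis, this moment is carried by products of matrix elements around cycles of length $r+1$. When $N\ll d$, a given matrix element produces a detector click with probability about $N/d$. A fixed design has to wait for $r+1$ clicks on the same cycle. An adaptive design can keep the paths on which all clicks have occurred and join them in pairs. Each further factor $N/d$ then doubles the length of the paths. The lower bound shows, through an inequality for products of matrix martingales, that no measurement does better than doubling.

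The lower bound meets an obstacle already visible in the appendix of [1]. There the Haar-averaged Fisher information at a pure state is found to be infinite in the directions which increase the rank, because some outcomes have nearly zero probability. We cannot remove these outcomes by adding white noise, since this would destroy the rank. We show instead that, after averaging over the leading eigenvector, the singular likelihood scores can be replaced by bounded ones.

Several earlier results are related to ours. With collective measurements, $O(r^2/\varepsilon)$ copies suffice in any dimension [6]; see [7] for a recent lower bound. With single copies, the case $r=1$ with fixed $\varepsilon$ is purity testing, which has complexity $\Theta(\sqrt d)$ [8]. The case $m=2$ of our Proposition 1 is in [9]. Lower bounds of order $\sqrt d$ for higher moments and ranks were obtained in [10] by matching moments. To our knowledge, the exponent for rank testing was not known for any $r\ge2$.

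We also borrow several ideas. Estimating moments by random measurements goes back to [11]. The non-adaptive exponent is the familiar one for multiple collisions [12], and we claim no novelty for that upper bound. Our doubling scheme resembles the sieves of Wagner and Kuperberg [15, 16]. Adaptive suppression of large eigenvalues is used in [13]. Matrix martingales appear in lower bounds for state certification [14], and Poisson sampling with matched moments is standard in distribution testing [17].

Section 2 defines the problem. Section 3 introduces the moment estimator, and Section 4 turns it into rank tests. The lower bounds are in Section 5. The longer arguments are collected in the Appendix.

## 2 Single-copy measurements and the rank problem

A state $\rho$ is a positive $d\times d$ matrix of trace one, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

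A *single-copy strategy* measures $N$ copies of $\rho$ in turn. Each measurement is a positive operator valued measure (POVM) on $\mathbb C^d$, which may depend on the earlier outcomes and on classical randomness. The strategy is *non-adaptive* if the POVMs do not depend on the outcomes. The Pauli measurements of multiple ions tomography are an example of a non-adaptive strategy.

We test
$$
H_0:\ {\rm rank}\,\rho\le r\qquad\text{against}\qquad H_1:\ \sum_{i>r}\lambda_i\ge\varepsilon .
\tag{2.1}
$$
A test is *successful* if its error probability is at most $1/3$ for every state in either hypothesis.

Let $\mathcal S_{d,r}(\varepsilon)$ be the set of states of rank exactly $r$ whose non-zero eigenvalues are all at least $\varepsilon$. Our lower bounds hold already for the easier problem of testing $\mathcal S_{d,r}(\varepsilon)$ against $\mathcal S_{d,r+1}(\varepsilon)$.

Constants $c,C$ may change from line to line. They never depend on $d$, $N$, $\varepsilon$, the state or the strategy.

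## 3 The sieve estimator

We construct an estimator of ${\rm Tr}\rho^m$, for $m\ge2$ and $d\ge2m$. It has a parameter $x\in(0,1]$. Draw a Haar random orthonormal basis $e_1,\dots,e_d$ and put $v_i=\sqrt d\,\rho^{1/2}e_i$. The vectors $v_i$ are unknown and are used only in the analysis.

**Probing.** Given a family of disjoint pairs of indices, take a Poisson$(xd)$ number of fresh copies. Measure each with the POVM containing the elements
$$\tfrac14(e_i+\zeta e_j)(e_i+\zeta e_j)^*,\qquad \zeta^4=1,$$
for each pair $(i,j)$, together with the projection onto the unused coordinates.

The counts $N_{ij,\zeta}$ are independent Poisson variables with means $\frac x4\|v_i+\zeta v_j\|^2$. We say that a pair *clicks* if one of its four counts is non-zero. Set $Z_{ij}=x^{-1}\sum_\zeta\bar\zeta N_{ij,\zeta}$. Then
$$
\mathbb EZ_{ij}=\langle v_i,v_j\rangle,\qquad
{\rm Var}\,Z_{ij}=\frac{\|v_i\|^2+\|v_j\|^2}x,\qquad
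\mathbb P(\text{click})\le x(\|v_i\|^2+\|v_j\|^2).
\tag{3.1}
$$

**Lists.** Choose $m$ disjoint blocks of $n_0=\lfloor d/m\rfloor$ indices. To a run of $\ell$ consecutive blocks we attach a list of triples $(i,j,w)$. A triple represents a path of weight $w$ from an index $i$ in the first block to an index $j$ in the last block. Put $h(\ell)=\lceil\log_2\ell\rceil$.

For a single block, the list consists of the triples $(i,i,1/n_0)$. For $\ell\ge2$ it is built recursively.

1. Build the list $\mathcal L$ of the first $\lceil\ell/2\rceil$ blocks and the list $\mathcal L'$ of the remaining blocks.
2. Let $n=\max\{|\mathcal L|,|\mathcal L'|,\lceil dx^{h(\lfloor\ell/2\rfloor)}\rceil,2\}$. Pad both lists with blanks to length $n$, and match them by a uniformly random bijection.
3. For all matched triples $(i,j,w)\in\mathcal L$ and $(i',j',w')\in\mathcal L'$, probe the pairs $(j,i')$ simultaneously.
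4. For each pair which clicks, put $(i,\,j',\,nww'Z_{ji'})$ in the new list.

Within a list the left ends are distinct, and so are the right ends. Hence the probed pairs are disjoint.

**Closing the cycles.** For the list attached to all $m$ blocks, probe the pairs $(j,i)$ and output $\widehat p_m=\sum_{(i,j,w)}wZ_{ji}$.

The *non-adaptive version* takes $n=n_0$ and keeps every matched pair in step 4, whether or not it clicks.

**Proposition 1.** *Let $m\ge2$, $h=\lceil\log_2m\rceil$ and $\alpha,\delta\in(0,1)$. There is an adaptive single-copy strategy which, for every state $\rho$, estimates ${\rm Tr}\rho^m$ within $\delta$ with probability at least $1-\alpha$, using at most*
$$C_{m,\alpha}\max\big\{(d^{\,h}/\delta^2)^{1/(h+1)},\ \delta^{-2}\big\}$$
*copies. The same holds for a non-adaptive strategy, with $h$ replaced by $m-1$.*

*Proof.* See Appendix 7.1.

The maximum in Proposition 1 is non-decreasing in $h$. The same order of copies therefore suffices for all lower moments.

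## 4 Rank tests

**Theorem 1.** *Let $1\le r<d$ and $\varepsilon\in(0,1)$. There is a successful adaptive single-copy test for (2.1) using at most $C_r\,n_{\rm ad}$ copies. If $\varepsilon\ge d^{-1/(2r)}$, there is a successful non-adaptive test using at most $C_r\,n_{\rm na}$ copies.*

The proof occupies the next two subsections.

### 4.1 The moment test

Let $D(\rho)$ be the probability that $r+1$ independent draws from the distribution $(\lambda_i)$ are all different. Under $H_0$ we have $D(\rho)=0$. Under $H_1$, each draw after the first is new with conditional probability at least $\varepsilon$, so $D(\rho)\ge\varepsilon^r$.

By Newton's identities, $D(\rho)$ is a polynomial in ${\rm Tr}\rho^2,\dots,{\rm Tr}\rho^{r+1}$ whose coefficients depend only on $r$. We estimate these moments within $c_r\varepsilon^r$, and reject $H_0$ if the resulting estimate of $D(\rho)$ exceeds $\varepsilon^r/2$. By Proposition 1, the error probability is at most $1/10$ with
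$$
C_r\max\big\{(d^{\,b}/\varepsilon^{2r})^{1/(b+1)},\ \varepsilon^{-2r}\big\}
\tag{4.1}
$$
copies. The non-adaptive version has $r$ in place of $b$. For $\varepsilon\ge d^{-1/(2r)}$ the first term dominates, which proves Theorem 1 in this range.

### 4.2 The filtered test

Suppose now that $u:=\varepsilon d^{1/(2r)}<1$. We first learn an invertible filter which damps the large eigenvalues.

We use the following result of [5]. The least squares estimator $\widehat\sigma$, computed from $n$ uniform measurements on a state $\sigma$, satisfies
$$
\mathbb P(\|\widehat\sigma-\sigma\|\ge\gamma)\le2\exp(Cd-cn\gamma^2),\qquad 0<\gamma\le1,
\tag{4.2}
$$
with absolute constants.

Let $\tau_j=2^{-j}$, and choose $J$ with $u\le\tau_J<2u$. Starting from $A_0=\mathbf 1$, we construct matrices satisfying
$$
\tfrac12(\rho+\tau_j\mathbf 1)\le A_j\le2(\rho+\tau_j\mathbf 1).
\tag{4.3}
$$

Assume (4.3) at stage $j$. Put $R_j=A_j^{-1/2}\rho A_j^{-1/2}$ and $t_j={\rm Tr}R_j$. The matrix $R_j$ has the same spectrum as $\rho^{1/2}A_j^{-1}\rho^{1/2}$, so its $i$-th eigenvalue is within a factor 2 of $\lambda_i/(\lambda_i+\tau_j)$. In particular $t_j\ge1/4$, and under $H_0$ we have $t_j\le2r$.

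The operator $(\tau_j/2)^{1/2}A_j^{-1/2}$ is a contraction. Used as a filter, it passes a copy with probability $\tau_jt_j/2\ge\tau_j/8$ and leaves it in the state $\sigma_j=R_j/t_j$. A filter followed by a measurement is again a single-copy POVM.

Send $C_r(d+J-j)/\tau_j$ copies through the filter. Estimate $t_j$ from the number which pass, and estimate $\sigma_j$ from uniform measurements on those copies. Let $\gamma=1/(100r)$. By the Chernoff bound and (4.2), for large enough $C_r$,
$$|\widehat t_j-t_j|\le\gamma t_j,\qquad\|\widehat\sigma_j-\sigma_j\|\le\gamma,$$
except with probability $2^{j-J}/100$.

If $\widehat t_j>3r$ we stop and reject $H_0$, which is correct on this event. Otherwise $t_j\le4r$ and $\|\widehat t_j\widehat\sigma_j-R_j\|\le7r\gamma\le1/8$. For $j<J$ we then set
$$A_{j+1}=\widehat t_j\,A_j^{1/2}\widehat\sigma_jA_j^{1/2}+\tau_{j+1}\mathbf 1 .$$
The difference between $A_{j+1}$ and $\rho+\tau_{j+1}\mathbf 1$ lies between $-A_j/8$ and $A_j/8$. Since $A_j/8\le\frac12(\rho+\tau_{j+1}\mathbf 1)$, (4.3) holds at stage $j+1$. If an estimation failure produces an invalid filter, we stop with an arbitrary answer.

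If stage $J$ is completed without rejection, then $\sigma_J$ has the same rank as $\rho$. The function $\lambda\mapsto\lambda/(\lambda+\tau_J)$ is increasing and subadditive. Under $H_1$, the weight of $\sigma_J$ beyond rank $r$ is therefore at least
$$
\frac1{8r}\sum_{i>r}\frac{\lambda_i}{\lambda_i+\tau_J}\ \ge\ \frac1{8r}\,\frac{\varepsilon}{\varepsilon+\tau_J}\ \ge\ \frac{d^{-1/(2r)}}{24r}.
$$
By (4.1), the moment test needs $C_rd$ copies of $\sigma_J$. We obtain them from $C_rd/\tau_J$ copies of $\rho$ with probability at least $0.99$.

The total error probability is below $1/3$. Summing over the stages, the total number of copies is at most $C_rd/\tau_J\le C_rd^{1-1/(2r)}/\varepsilon$. ∎

**Corollary 1.** *Suppose that $\rho$ has rank at most $r+1$ and that its non-zero eigenvalues are at least $\varepsilon$. Its rank can be found with probability at least $1-\alpha$ from $C_r\,n_{\rm ad}\log(2/\alpha)$ adaptively measured copies.*

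*Proof.* Run the tests for the ranks $1,\dots,r$, and amplify each by majority vote. It remains to check that $n_{\rm ad}$ is non-decreasing in the rank. Put $y=1/(d\varepsilon^{2r})$. If $y\le1$, then $n_{\rm ad}=dy^{1/(b+1)}$, and lowering the rank increases neither $y$ nor $b$. If $y>1$, then $n_{\rm ad}$ is the second term in (1.1), which increases with $r$. ∎

## 5 Lower bounds for rank detection

**Theorem 2.** *Let $r\ge1$ and $\eta\in(0,1)$. There are constants $\varepsilon_0=\varepsilon_0(r)>0$, $C=C(r,\eta)$ and $d_0=d_0(r,\eta)$ such that the following holds for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a single-copy strategy with $N$ copies successfully tests $\mathcal S_{d,r}(\varepsilon)$ against $\mathcal S_{d,r+1}(\varepsilon)$. Then:*

*(i) $N\ge\min\{n_{\rm ad},d^{1-\eta}\}/(\log d)^C$.*

*(ii) If $\varepsilon\le d^{-1/(2r)}$, then $N\ge n_{\rm ad}/(\log d)^C$.*

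*(iii) If the strategy is non-adaptive, then $N\ge\min\{n_{\rm na},d^{1-\eta}\}/(\log d)^C$.*

Thus the adaptive bound of Theorem 1 is sharp up to logarithmic factors unless $d^{1-\eta}<n_{\rm ad}<d$. In that window the additional loss is at most $d^\eta$, and $\eta$ is arbitrary.

*Proof.* We join a prior on rank $r$ states to a prior on rank $r+1$ states by a path. We then bound the derivative of the rejection probability along this path.

**The Poisson experiment.** By refining its outcomes, we may write any POVM as $d\,\psi\psi^*\mu(d\psi)$. Here $\mu$ is a probability measure on unit vectors, possibly carrying extra labels, and
$$
\int\psi\psi^*\mu(d\psi)=\mathbf 1/d .
\tag{5.1}
$$

Fix $x>0$ and a positive matrix $W$. Let copies of $\rho=W/{\rm Tr}W$ arrive during the time interval $[0,1]$ as a Poisson process of rate $x\,{\rm Tr}W$. A copy arriving at time $t$ is measured with a POVM $\mu_t$ determined by the past. The outcomes form a point process with intensity
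$$xd\,\langle\psi,W\psi\rangle\,\mu_t(d\psi)\,dt .$$
Write $\mathbb E_W$ for its expectation. If the outcomes are $\psi_1,\psi_2,\dots$, the likelihood ratio with respect to $W=\mathbf 1$ is
$$
\mathscr L_W=e^{-x({\rm Tr}W-d)}\prod_ap_a,\qquad p_a=\langle\psi_a,W\psi_a\rangle .
$$

For a function $\Phi$ of the record with $0\le\Phi\le1$, let $F(W)=\mathbb E_{\mathbf 1}[\Phi\mathscr L_W]$. This is an entire function of the entries of $W$. Define the matrix $\nabla$ of commuting partial derivatives by $\partial_zF(W+zH)|_{z=0}={\rm Tr}(H\nabla)F(W)$. Its matrix powers $\nabla^\ell$, applied to $F$, give $d\times d$ matrices $\nabla^\ell F$.

**The priors.** Let $g_0,\dots,g_r$ be independent standard complex Gaussian vectors in $\mathbb C^d$, and take
$$W=\sum_{j=0}^r\theta_j\,g_jg_j^*,\qquad \theta_0\in[\tfrac12,2],\quad\theta_1,\dots,\theta_r\ge0 .$$
Put
$$
U_\ell=\mathbb E_g\,{\rm Tr}\,\nabla^\ell F(W),\qquad
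V_{\ell,j}=\mathbb E_g\big\langle g_j,\nabla^\ell F(W)\,g_j\big\rangle .
$$
The main estimate is the following.

**Proposition 2.** *Let $d\ge3$, $x\ge1/d$ and $\xi=\min\{x,1\}$. For every strategy, every $\Phi$ and every $\ell\ge1$,*
$$
|U_\ell|\le C_\ell\,(1+x)^\ell(\log d)^{2\ell}\sqrt{d\,\xi^{\,1+b(\ell-1)}},\qquad
|V_{\ell,j}|\le C_\ell\,(1+x)^\ell(\log d)^{2\ell}\sqrt{d^3\,\xi^{\,b(\ell)}} .
$$
*If $\mu_t$ is a fixed measure, these bounds hold with $b(n)$ replaced by $n$.*

It is proved in Appendix 7.4. That proof also shows that all derivatives of $F$ are bounded on positive matrices, which justifies the following manipulations.

By the chain rule, $\partial_{\theta_j}\mathbb E_gF=V_{1,j}$. For a coordinate $z$ of $g_j$, Gaussian integration by parts reads $\mathbb E[\bar zf]=\mathbb E[\partial_zf]$. Applying it to the left vector in $V_{\ell,j}$ gives
$$V_{\ell,j}=U_\ell+\theta_jV_{\ell+1,j}.$$
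Let $P_\ell=\sum_j\theta_j^\ell$. Iterating this identity, along any smooth path $\theta(s)$ and for any $L\ge 1$ we have
$$
\frac d{ds}\mathbb E_gF=\sum_{\ell=1}^{L-1}\frac{\dot P_\ell}{\ell}\,U_\ell+\sum_{j=0}^r\dot\theta_j\,\theta_j^{L-1}\,V_{L,j}.
\tag{5.2}
$$

**Two paths.** Consider the equation
$$(1-\gamma y)\,y(y-1)\cdots(y-r+1)=(-1)^{r-1}s .$$
By the implicit function theorem it has distinct smooth solutions $y_1,\dots,y_r$, with $y_j(\gamma,0)=j-1$, on a rectangle $0\le\gamma\le\gamma_0$, $0\le s\le s_0$ depending only on $r$. We have $\partial_sy_1(\gamma,0)=1/(r-1)!$. After shrinking the rectangle, $y_1\ge cs$ and $y_j\ge1/2$ for $j\ge2$. For small $\beta>0$ we define two paths.

*Path A.* Let $\theta_j=\beta y_j(\beta,s)$ for $j\ge1$, and let $\theta_0=1+\beta r(r-1)/2-\sum_{j\ge1}\theta_j$. These are the $r+1$ roots of
$$(z-1)\prod_{i=0}^{r-1}(z-i\beta)+(-1)^{r-1}\beta^rs .$$
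Only the constant coefficient depends on $s$. By Newton's identities, $\dot P_\ell=0$ for $\ell\le r$, and $|\dot P_\ell|\le C\beta^r$ for each fixed $\ell>r$. The $\dot\theta_j$ are bounded.

*Path B.* Let $\theta_0=1$, and let $\theta_j=\beta y_j(0,s)$ for $j\ge1$. In the same way, $\dot P_\ell=0$ for $\ell<r$. For each fixed $\ell\ge r$, both $|\dot P_\ell|$ and $\sum_j|\dot\theta_j|\theta_j^{\ell-1}$ are at most $C\beta^\ell$.

On both paths $\theta_0\in[\frac12,2]$ and $P_1\in[1,2]$. Exactly $r$ weights are non-zero at $s=0$, and all $r+1$ are non-zero at $s=s_0$. At these two endpoints the non-zero weights are at least $c_r\beta$. We take $\beta=8\varepsilon/c_r$, which is small enough when $\varepsilon\le\varepsilon_0(r)$.

For large $d$, the Gram matrix of $g_0,\dots,g_r$ lies between $d/2$ and $2d$ times the identity with probability at least $0.99$. On this event $d/2\le{\rm Tr}W\le4d$. Moreover $\rho$ belongs to $\mathcal S_{d,r}(\varepsilon)$ at $s=0$, and to $\mathcal S_{d,r+1}(\varepsilon)$ at $s=s_0$.

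Take $x=20N/d$. On the same event, at least $N$ copies arrive with probability at least $0.99$. Run the given test on the first $N$ arrivals, measure later ones arbitrarily, and let $\Phi$ indicate rejection. Since the test is successful,
$$
\frac14\le\int_0^{s_0}\Big|\frac d{ds}\mathbb E_gF\Big|\,ds .
\tag{5.3}
$$
For a randomised test, we fix a value of its random seed for which (5.3) holds.

**Proof of (i).** We may assume $x\le d^{-\eta}$, since otherwise $N\ge d^{1-\eta}/20$. Use path A, and choose $L>r+1$ with $\eta\,b(L)\ge4$. Then (5.2), (5.3) and Proposition 2 give
$$
\frac14\le C(\log d)^{2L}\Big(\varepsilon^r\sqrt{d\,x^{\,b+1}}+d^{-1/2}\Big).
$$
For large $d$ this forces $\varepsilon^{2r}dx^{b+1}\ge(\log d)^{-C}$. Hence $N\ge(d^{\,b}/\varepsilon^{2r})^{1/(b+1)}/(\log d)^C$.

**Proof of (ii).** Let $u=\varepsilon d^{1/(2r)}\le1$, so that $n_{\rm ad}=d/u$. We may assume $ux\le1$. Then $v:=u\max\{1,x\}\le1$, and $\beta(1+x)\le Cv\,d^{-1/(2r)}$. Using path B with $L=3r$, we obtain
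$$
\frac14\le C(\log d)^{6r}\sqrt\xi\,\Big(\sum_{\ell=r}^{3r-1}v^\ell d^{\frac12-\frac\ell{2r}}+v^{3r}\Big)\le C(\log d)^{6r}\sqrt{\xi v}.
$$
Since $\xi v=ux=20N/n_{\rm ad}$, the claim follows.

**Proof of (iii).** We may assume $N\le d$. Measure each arrival with one of the $N$ prescribed POVMs, chosen uniformly at random, and record the choice. Then $\mu_t$ is a fixed measure.

Take $x=20N\log d/d$. On the event above, every POVM is used at least once with probability at least $0.99$, so the test can be run and (5.3) holds. We now repeat the proof of (i) with $b(n)$ replaced by $n$. ∎

## 6 Conclusions and outlook

We have found the number of separately measured copies needed to detect an eigenvalue beyond a fixed rank $r$, for all $\varepsilon\le\varepsilon_0(r)$, up to subpolynomial factors in the dimension. The rank can be determined far below the noise level used in spectral thresholding. For small fixed $\varepsilon$ and $r\ge3$, every optimal strategy must be adaptive, although the problem is unitarily invariant and the number of copies is much smaller than $d$.

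Several questions remain. Our lower bounds apply to multiple ions tomography, but our tests act jointly on the ions of each copy, and we do not determine the optimal rate for Pauli measurements. We also leave open the non-adaptive rate for $\varepsilon\ll d^{-1/(2r)}$, the behaviour for growing $r$, and the removal of the subpolynomial factors.

## 7 Appendix

### 7.1 Proof of Proposition 1

Assume first that $d\ge2m$, $x\le1$ and $dx^{h(m)+1}\ge1$.

We write $X=O_P(y)$ if, for every $\alpha>0$, we have $\mathbb P(X>Cy)\le\alpha$ with a constant independent of $d$, $x$ and $\rho$. By Markov's inequality, a non-negative variable is $O_P(y)$ whenever one of its conditional expectations is.

For a triple $(i,j,w)$ put $\kappa=(1+\|v_i\|^2)(1+\|v_j\|^2)$. For a list and an integer $q\ge0$, define the following sums over its triples:
$$
M=\sum w\,v_iv_j^*,\qquad Q_q=\sum\kappa^q,\qquad Y_q=\sum|w|^2\kappa^q .
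$$
We claim that the list of a run of $\ell$ blocks satisfies, for each fixed $q$,
$$
Q_q=O_P\big(dx^{h(\ell)}\big),\qquad
Y_q=O_P\Big(\frac1{dx^{h(\ell)}}\Big),\qquad
\|M-\rho^\ell\|_2^2=O_P\Big(\frac1{dx^{h(\ell)}}\Big).
\tag{7.1}
$$

*The case $\ell=1$.* We have $\mathbb E\|v_i\|^{2q}\le q!$. This is the usual Haar moment bound for pure $\rho$, and it extends to all states by convexity. The first two claims follow.

Since $d^{-1}\sum_{i\le d}v_iv_i^*=\rho$ and the $v_i$ are exchangeable, $M$ is the mean of a sample drawn without replacement from a population with mean $\rho$. Hence $\mathbb E\|M-\rho\|_2^2\le\mathbb E\|v_1\|^4/n_0\le2/n_0$.

*The induction step.* Condition on the basis and on the two lists being merged, and mark the quantities of the second list by primes. Put $h'=h(\lfloor\ell/2\rfloor)$, and note that $h'\le h(\lceil\ell/2\rceil)=h(\ell)-1$. By construction $n\ge dx^{h'}$, and by induction $n=O_P(dx^{h'})$.

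Two given triples are matched with probability $1/n$. By (3.1), the probed pair then clicks with probability at most $x\kappa\kappa'$, and $\mathbb E|Z|^2\le\kappa\kappa'/x$. The new triple has $\kappa^{\rm new}\le\kappa\kappa'$. Therefore, conditionally,
$$
\mathbb EQ_q^{\rm new}\le\frac xn\,Q_{q+1}Q'_{q+1},\qquad
\mathbb EY_q^{\rm new}\le\frac nx\,Y_{q+1}Y'_{q+1}.
\tag{7.2}
$$
This gives the first two claims.

Because $v_iv_j^*\,v_{i'}v_{j'}^*=\langle v_j,v_{i'}\rangle\,v_iv_{j'}^*$, the conditional mean of $M^{\rm new}$ is $MM'$. To bound its variance we use Hoeffding's formula [19]. For a uniform permutation $\pi$ of $n$ points and an array in a Hilbert space, it gives
$${\rm Var}\sum_ka_{k\pi(k)}\le\frac1{n-1}\sum_{k,l}\|a_{kl}\|^2 .$$
The matching thus contributes at most $2nY_1Y_1'$ to the variance. By (3.1), the Poisson counts contribute at most $nY_1Y_1'/x$. So
$$
\mathbb E\|M^{\rm new}-MM'\|_2^2\le3nY_1Y_1'/x .
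\tag{7.3}
$$
Finally, if $\Delta$ and $\Delta'$ are the Frobenius errors of $M$ and $M'$, then $\|MM'-\rho^\ell\|_2\le\Delta+\Delta'+\Delta\Delta'$. Both errors are $O_P(1)$, and (7.1) follows.

*The final estimate.* Given the basis and the last list, $\widehat p_m$ has mean ${\rm Tr}M$ and variance at most $Y_1/x$. We still need to control ${\rm Tr}M$, which does not follow from a bound on the Frobenius error alone.

Let $M_1,M_2$ be the matrices of the two lists in the last merge. The proof of (7.3) applies equally to the scalar ${\rm Tr}(M-M_1M_2)$, because $|{\rm Tr}\,v_iv_{j'}^*|\le\|v_iv_{j'}^*\|_2$. By Cauchy–Schwarz and $\|\rho^k\|_2\le1$ for $k\ge1$, we also have
$$|{\rm Tr}(M_1M_2)-{\rm Tr}\rho^m|\le\Delta+\Delta'+\Delta\Delta' .$$
Together these bounds give
$$
|\widehat p_m-{\rm Tr}\rho^m|^2=O_P\big(1/(dx^{h(m)+1})\big).
$$

In the non-adaptive version $n=n_0$, and we assume $dx^m\ge1$. The bound on $Y_q$ in (7.2), together with (7.3), gives the last two claims of (7.1) with $h(\ell)$ replaced by $\ell-1$. The final squared error is then $O_P(1/(dx^m))$.

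*Choice of parameters.* Let $h$ be $h(m)$ or $m-1$, as appropriate, and let $C\ge2m$ be large. Embed the state in dimension $d'=\max\{d,\lceil C\delta^{-2}\rceil\}$. This is allowed, since a POVM on $\mathbb C^{d'}$ compresses to one on $\mathbb C^d$.

Choose $x\le1$ with $d'x^{h+1}=C\delta^{-2}$. The error is then at most $\delta$ with probability $1-\alpha/2$. There are $m$ probing steps, so the number of copies is Poisson with mean $mxd'$. Stopping at $2/\alpha$ times this mean costs at most a further $\alpha/2$ in probability. ∎

### 7.2 Lemma on products of matrix martingales

**Lemma 1.** *Let $d\ge3$ and $1/d\le\xi\le1$. Consider $\ell$ marked point processes on $[0,1]$, in a common filtration, with bounded total intensity and no common jumps. Process $i$ has predictable intensity $\nu_{i,t}(d\psi)\,dt$. Let $0\le c_i(\psi)\le1$ satisfy*
$$\int c_i(\psi)\,\psi\psi^*\,\nu_{i,t}(d\psi)\le\xi\mathbf 1 .$$
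*Let $S_i(t)$ be the sum of $c_i(\psi)\psi\psi^*$ over the points of process $i$ up to time $t$, minus its compensator. Then, at time 1,*
$$
\mathbb E\|S_1\cdots S_\ell\|_2^2\le C_\ell(\log d)^{2\ell}\,d\,\xi^{\,b(\ell)},\qquad
\mathbb E|{\rm Tr}\,S_1\cdots S_\ell|^2\le C_\ell(\log d)^{2\ell}\,d\,\xi^{\,1+b(\ell-1)}.
$$
*For independent processes, $b(n)$ may be replaced by $n$.*

*Proof.* We first bound the operator norms, following the method of [18]. Let $X_i(t)$ be the uncompensated sum. By the Golden–Thompson inequality, a jump increases ${\rm Tr}\,e^{X_i}$ by at most $2c_i(\psi)\langle\psi,e^{X_i}\psi\rangle$. Grönwall's inequality gives $\mathbb E\,{\rm Tr}\,e^{X_i(1)}\le e^2d$.

The compensators lie between $0$ and $\mathbf 1$. So all $\|S_i(t)\|$ are bounded by $\Lambda=\max\{1,\max_i\|X_i(1)\|\}$, and $\mathbb P(\Lambda>y)\le\ell e^2d\,e^{-y}$ for $y\ge1$. Hence, for a suitable $\Lambda_0=C_\ell\log d$,
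$$
\mathbb E[\Lambda^{2\ell};\Lambda>\Lambda_0]\le d^{-\ell}\le\xi^\ell .
\tag{7.4}
$$

Let $a_n$ be the supremum of $\mathbb E\|\Pi(t)\|_2^2$ over $t\le1$ and over all products $\Pi$ of $n$ different $S_i$, in any order. The empty product gives $a_0=d$.

For each factor of such a product, write $\Pi=A_iS_iB_i$. The processes have finite variation and no common jumps, so
$$d\Pi=\sum_iA_i(t-)\,dS_i(t)\,B_i(t-).$$
By the martingale isometry,
$$
\mathbb E\|\Pi(t)\|_2^2=\sum_i\mathbb E\int_0^t\!\!\int c_i(\psi)^2\,\|A_i\psi\|^2\,\|B_i^*\psi\|^2\,\nu_{i,t'}(d\psi)\,dt' .
$$
The inner integral is at most $\xi\|A_i\|_2^2\|B_i\|^2$, and also at most $\xi\|A_i\|^2\|B_i\|_2^2$.

We put the Frobenius norm on the longer of the two products, which has at least $\lfloor n/2\rfloor$ factors. Splitting according to whether $\Lambda\le\Lambda_0$, and using (7.4), we get
$$
a_n\le n\,\xi\max_{\lfloor n/2\rfloor\le n'<n}\Big(\Lambda_0^{2(n-1-n')}a_{n'}+d\,\xi^\ell\Big).
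$$
Since $b(0)=0$ and $b(n)=1+b(\lfloor n/2\rfloor)$, induction gives $a_n\le C_\ell\Lambda_0^{2n}d\,\xi^{b(n)}$ for $n\le\ell$.

For the trace we use $d\,{\rm Tr}\,\Pi=\sum_i{\rm Tr}(B_iA_i\,dS_i)$ and $|\langle\psi,B_iA_i\psi\rangle|\le\|B_iA_i\psi\|$. The same isometry gives
$$\mathbb E|{\rm Tr}\,S_1\cdots S_\ell|^2\le\ell\,\xi\,a_{\ell-1}.$$

Finally, $\mathbb ES_i(t)^2\le\xi\mathbf 1$. For independent processes we can therefore remove the factors one at a time from the right, which gives $a_n\le d\xi^n$. ∎

### 7.3 Lemma on small outcome probabilities

Let $L_K$ be the Laguerre polynomial of degree $K$, and put
$$
\omega_K(y)=e^{-y}L_K(y)=\sum_{n=0}^K(-1)^n\binom Kn\frac{y^n}{n!}e^{-y}.
\tag{7.5}
$$
We use three classical facts [20]. For $y\ge0$ and $|z|<1$,
$$
|L_K(y)|\le e^{y/2},\qquad \omega_K'=-\sum_{n\le K}\omega_n,\qquad \sum_{K\ge0}z^K\omega_K(y)=\frac{e^{-y/(1-z)}}{1-z}.
$$
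Since $\omega_K(0)=1$, the first two imply
$$
0\le1-\omega_K(y)\le\min\{2,(K+1)y\}.
\tag{7.6}
$$
So multiplication by $1-\omega_K$ removes a pole at zero. The next lemma shows that it hardly changes the integrals we need. Call $Q$ a *sum of squares* if it is a finite sum of squared moduli of holomorphic polynomials.

**Lemma 2.** *Let $g$ be a centred circular complex Gaussian vector with covariance at least $\sigma^2\mathbf 1$. Let $Q$ be a sum of squares, $\psi$ a unit vector, and $0<\delta\le\sigma^2/4$. Then*
$$
\big|\mathbb E\big[Q(g)\,\omega_K(|\langle\psi,g\rangle|^2/\delta)\big]\big|\le(4\delta/\sigma^2)^K\,\mathbb EQ(g).
$$

*Proof.* After a complex linear change of variables, $g$ is standard and the argument of $\omega_K$ is $y/\tau$. Here $y$ is the squared modulus of the first coordinate, and $\tau\le\delta/\sigma^2\le1/4$.

Average $Q$ over the phase of the first coordinate and over all other coordinates. The result is $\sum_nq_ny^n/n!$, with $q_n\ge0$ and $\sum_nq_n=\mathbb EQ$. It therefore suffices to bound
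$$\int_0^\infty\frac{y^n}{n!}\,e^{-y}\,\omega_K(y/\tau)\,dy$$
uniformly in $n$. By the generating function, this integral is the coefficient of $z^K$ in
$$
\frac\tau{1+w}\Big(\frac w{1+w}\Big)^n,\qquad w=\tau(1-z).
$$
For $|z|\le1/(4\tau)$ we have $|w|\le1/2$, so this function is analytic and bounded by 1. Cauchy's estimate bounds the coefficient by $(4\tau)^K$. ∎

### 7.4 Proof of Proposition 2

**Step 1: a product formula for the derivatives.** Give each arrival an independent uniform colour in $\{1,\dots,\ell\}$. The strategy and $\Phi$ ignore the colours. Let $I_i$ be the set of arrivals of colour $i$. Averaging over the colours shows that, for any matrices $W_1,\dots,W_\ell$,
$$
F\Big(\frac1\ell\sum_iW_i\Big)=\mathbb E_{\mathbf 1}\Big[\Phi\prod_{i=1}^\ell\Big(e^{-\frac x\ell({\rm Tr}W_i-d)}\prod_{a\in I_i}\langle\psi_a,W_i\psi_a\rangle\Big)\Big].
\tag{7.7}
$$
Differentiate once in each $W_i$, at $W_1=\dots=W_\ell=W$. This gives
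$$
\nabla^\ell F(W)=\ell^\ell\,\mathbb E_{\mathbf 1}[\Phi\,\mathscr L_W\,T_1\cdots T_\ell],\qquad
T_i=\sum_{a\in I_i}\frac{\psi_a\psi_a^*}{p_a}-\frac x\ell\mathbf 1 .
\tag{7.8}
$$
Here each $1/p_a$ cancels the corresponding factor of $\mathscr L_W$. By (5.1),
$$
T_i=\int\psi\psi^*\,m_i(d\psi),\qquad m_i=\sum_{a\in I_i}\frac{\delta_{\psi_a}}{p_a}-\frac{xd}\ell\int_0^1\mu_t\,dt .
$$

Put $|m_i|=\sum_{a\in I_i}p_a^{-1}+xd/\ell$. Apply (7.7) with $\Phi=1$, so that $F=1$, and with $W_i=W+z_i\mathbf 1$. Multiply by $\exp(2xd\sum_iz_i/\ell)$ and differentiate once in each $z_i$ at zero. We obtain
$$
\ell^\ell\,\mathbb E_{\mathbf 1}\Big[\mathscr L_W\prod_i|m_i|\Big]=(2xd)^\ell .
\tag{7.9}
$$
In particular, all partial derivatives of $F$ are bounded on positive matrices.

**Step 2: replacing the scores.** Let
$$K=\lceil2\ell\log_2d\rceil,\qquad R=2^{\ell+4},\qquad \delta_i^{-1}=R^i(1+2x).$$
Define
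$$
f_i(\psi)=\omega_K\big(|\langle\psi,g_0\rangle|^2/\delta_i\big),\qquad
S_i=\int(1-f_i(\psi))\,\psi\psi^*\,m_i(d\psi).
$$
We claim that, for each fixed coloured record,
$$
\big|\mathbb E_g\big[\mathscr L_W\,{\rm Tr}(T_1\cdots T_\ell-S_1\cdots S_\ell)\big]\big|\le\ell\,2^{\ell-K}\,\mathbb E_g\Big[\mathscr L_W\prod_i|m_i|\Big].
\tag{7.10}
$$

To prove this, write the difference of the products as
$$\sum_iS_1\cdots S_{i-1}(T_i-S_i)T_{i+1}\cdots T_\ell .$$
Fix $i$ and $g_1,\dots,g_r$. Expand the $k$-th factor by choosing a vector $\phi_k$, either from an arrival of colour $k$ or from the second term of $m_k$. Apart from a weight which does not depend on $g$, each term of the expansion is the product of three quantities.

- The number ${\rm Tr}(\phi_1\phi_1^*\cdots\phi_\ell\phi_\ell^*)$. It does not depend on $g$, and its modulus is at most 1.
- The likelihood $\mathscr L_W$ with the factors $p_a$ of the chosen arrivals removed. These arrivals are distinct, because their colours differ. As a function of $g_0$, this is $e^{-x\theta_0\|g_0\|^2}$ times a sum of squares.
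- The function $f_i(\phi_i)\prod_{k<i}(1-f_k(\phi_k))$.

Put $y_k=|\langle\phi_k,g_0\rangle|^2/\delta_k$. By (7.5), $1-f_k(\phi_k)$ is a linear combination of the functions $1$ and $y_k^ne^{-y_k}/n!$. These take values in $[0,1]$, and the absolute values of the coefficients sum to at most $2^{K+1}$.

Expand the factors with $k<i$ in this way. Absorb the powers of $y_k$ into the sum of squares, and absorb all exponentials into the Gaussian density of $g_0$. The inverse covariance of the resulting Gaussian has norm at most
$$
1+2x+\sum_{k<i}\delta_k^{-1}\le2R^{i-1}(1+2x)=\frac2{R\,\delta_i}.
$$
By Lemma 2, the modulus of the integral with the factor $f_i(\phi_i)$ is at most $(8/R)^K$ times the integral without it. In the latter we bound the $[0,1]$-valued functions by 1. The overall factor is at most
$$2^{(K+1)\ell}(8/R)^K=2^{\ell-K}.$$
Summing over the $\phi_k$ and over $i$ proves (7.10).

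The same argument applies with $\langle g_j,\,\cdot\;g_j\rangle$ in place of the trace. The only new dependence on $g$ is the factor $\langle g_j,\phi_1\rangle\langle\phi_\ell,g_j\rangle$. By polarisation, it is a combination with unimodular coefficients of the four squares $\frac14|\langle\phi_1+\zeta\phi_\ell,g_j\rangle|^2$, where $\zeta^4=1$. Their sum is at most $2\|g_j\|^2$. So (7.10) holds with an extra factor $2\|g_j\|^2$ inside the expectation on the right.

By (7.9) and the choice of $K$, replacing all $T_i$ by $S_i$ in (7.8) changes $U_\ell$ by at most $C_\ell x^\ell d^{-\ell}$. It changes $V_{\ell,j}$ by at most $C_\ell x^\ell d^{1-\ell}$. Since $\xi\ge1/d$, these errors are within the claimed bounds.

**Step 3: the martingale bound.** Condition on $g$ and work under $\mathbb E_W$. Arrivals of colour $i$ have intensity $\frac{xd}\ell\langle\psi,W\psi\rangle\mu_t(d\psi)\,dt$. Hence $S_i$ is exactly the compensated sum of the jumps
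$$
\frac{1-f_i(\psi)}{\langle\psi,W\psi\rangle}\,\psi\psi^* .
$$
Where the denominator vanishes the numerator vanishes too, and we set the coefficient to zero.

We have $\langle\psi,W\psi\rangle\ge\frac12|\langle\psi,g_0\rangle|^2$. By (7.6), the coefficient therefore lies between $0$ and
$$B=2(K+1)R^\ell(1+2x)\le C_\ell(1+x)\log d .$$
By (5.1) and (7.6), the compensator grows at rate at most $2x\mathbf 1\le B\xi\mathbf 1$.

Lemma 1 thus applies to the martingales $S_i/B$, uniformly in $g$. Up to the errors of Step 2,
$$
|U_\ell|\le\ell^\ell\,\mathbb E_g\mathbb E_W|{\rm Tr}\,S_1\cdots S_\ell|,\qquad
|V_{\ell,j}|\le\ell^\ell\,\mathbb E_g\big[\|g_j\|^2\,\mathbb E_W\|S_1\cdots S_\ell\|_2\big].
$$
Both bounds follow from Lemma 1, Cauchy–Schwarz and $\mathbb E\|g_j\|^2=d$.

If $\mu_t$ is fixed, the colours form independent Poisson processes given $g$, and the last assertion of Lemma 1 applies. ∎
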